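\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}

\newcommand{\eff}{\mathrm{eff}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf A short proof of Owen's criterion for thinning a Markov chain sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thinning a Markov chain can pay when the function being averaged is costly to
evaluate. Let one evaluation cost as much as $\theta$ transitions, and let the
function values have autocorrelations $\rho^\ell$ with $0<\rho<1$.
\cite{owen} proves that the unthinned sampler is the most efficient one exactly
when $\theta\le(1-\rho)^2/(2\rho)$. We derive this theorem from one finite
geometric sum, without calculus. The same argument settles every thinning
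factor: keeping one state in $k$ is optimal exactly when
$t_{k-1}\le\theta\le t_k$, where $t_k=\sum_{j=1}^k(1-\rho^j)^2/(2\rho^j)$.
Owen's criterion is the case $k=1$. A second geometric sum proves his theorem
that the gain from thinning is nondecreasing in $\rho$ and at most $1+\theta$.
\end{abstract}

\section{Introduction}

Users of Markov chain Monte Carlo often keep one state in every $k$ and ignore
the others. For a reversible chain run for a given number of transitions, this
cannot lower the asymptotic variance of an average \citep{geyer92}. The
accounting changes when it takes time to evaluate the function being averaged,
because the evaluations that are skipped pay for further transitions.
\cite{geyer91} points out this trade-off. In lattice field theory,
\citet[Section 9]{kp} study it as the problem of how often to make
measurements.

The closest work to ours is \cite{owen}, which gives sharp results for first
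order autoregressive, or AR(1), autocorrelations $\rho^\ell$. Write $\theta$
for the ratio of evaluation cost to transition cost. His main result, Theorem~2
there together with its converse, is that for $0<\rho<1$,
\begin{align}\label{eq:main}
k=1\text{ is optimal}
\iff \theta\le\frac{(1-\rho)^2}{2\rho}
\iff \rho\le1+\theta-\sqrt{\theta^2+2\theta}.
\end{align}

The threshold in~\eqref{eq:main} comes from comparing $k=2$ with $k=1$. The
difficulty is to rule out all larger $k$. Owen does that in his Proposition~3,
by showing that the cost at which $k$ ties with $1$ increases with $k$. He
treats $k$ as a real variable and computes seven derivatives, six of them to
determine the sign of the first. His Proposition~4, on log concavity, offers
another route, which needs the third derivative of an auxiliary function. We
know of no other published proof.

This paper compares $k+1$ with $k$. Examining successive differences is a
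standard device in discrete optimization, and here the calculation is hardly
longer for general $k$ than for $k=1$. Our observation is that $k$ and $k+1$
tie at a cost which is the $k$'th partial sum of a series with positive terms.
These costs therefore increase with $k$, and no further inequality has to be
proved.

The paper is arranged in this way. Section~\ref{sec:eff} recalls the definition
of efficiency. Section~\ref{sec:ineq} proves~\eqref{eq:main}. The whole proof
consists of Lemma~\ref{lem:step} and Theorem~\ref{thm:main}, and the rest of
that section recovers other inequalities of Owen's.
Section~\ref{sec:opt} draws some consequences for computing the best $k$, and
Section~\ref{sec:disc} compares the argument with one based on real $k$. None
of the proofs uses a result from \cite{owen}.

For a practitioner, the outcome is a rule that needs no efficiency
calculations. Add up the numbers $(1-\rho^j)^2/(2\rho^j)$ for $j=1,2,\dots$
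until the total reaches $\theta$. The number of terms used is an optimal
thinning factor.

\section{Asymptotic efficiency}\label{sec:eff}

We use the model of \cite{owen}. Let $x_i$ be a stationary Markov chain, and
let $f(x_i)$ have variance $\sigma^2\in(0,\infty)$ and absolutely summable
autocorrelations $\rho_\ell$. A transition has cost $1$ and an evaluation of
$f$ has cost $\theta\ge0$. For an integer $k\ge1$ put
$$
v_k=1+2\sum_{\ell=1}^\infty\rho_{k\ell}
\quad\text{and}\quad
C_k=(k+\theta)v_k.
$$
In all cases considered below, $v_k>0$.

The average of $f(x_k),f(x_{2k}),\dots,f(x_{nk})$ costs $n(k+\theta)$, and its
variance is asymptotic to $\sigma^2v_k/n$. A large budget $B$ thus buys a
variance asymptotic to $\sigma^2C_k/B$. The efficiency of the factor $k$,
relative to no thinning, is
\begin{align}\label{eq:eff}
\eff(k)=\frac{C_1}{C_k}=\frac{1+\theta}{k+\theta}\,\frac{v_1}{v_k}.
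\end{align}
We call $k$ optimal if it maximizes $\eff(k)$, or equivalently minimizes $C_k$,
over the positive integers.

\subsection{Generic autocorrelations}

Owen's Theorem~1 concerns autocorrelations with
$\rho_1\ge\rho_2\ge\cdots\ge0$. His proof is already short, and we recall it
only for context. Let $R_k=\sum_{\ell\ge1}\rho_{k\ell}$. Each block of $k$
consecutive autocorrelations sums to at least $k$ times its last term, so
$v_1\ge1+2kR_k$, while $v_k=1+2R_k$. Hence
$$
C_1-C_k\ge(k-1)(2\theta R_k-1),
$$
and $\eff(k)<1$ forces $2\theta R_k<1$.

\subsection{AR(1) autocorrelations}

For the rest of the paper, $\rho_\ell=\rho^\ell$ with $-1<\rho<1$. Then
\begin{align}\label{eq:v}
v_k=\frac{1+\rho^k}{1-\rho^k}=\frac{2}{1-\rho^k}-1.
\end{align}
If $\rho\le0$, then $\rho^k\ge-|\rho|=\rho$, so $v_k\ge v_1$ and $C_k\ge C_1$.
Thus $k=1$ is optimal at every cost, as in Owen's Proposition~1. Only positive
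$\rho$ remains to be considered.

\section{Some inequalities}\label{sec:ineq}

For $0<\rho<1$, let $t_0=0$ and
\begin{align}\label{eq:t}
t_k=\sum_{j=1}^k\frac{(1-\rho^j)^2}{2\rho^j}
=\sum_{j=1}^k\Bigl(\frac{\rho^{-j}+\rho^j}{2}-1\Bigr),\qquad k\ge1.
\end{align}
The terms are positive, so $t_0<t_1<t_2<\cdots$. Our one lemma says that $k+1$
is more efficient than $k$ precisely when $\theta>t_k$.

\begin{lemma}\label{lem:step}
Let $0<\rho<1$, let $k\ge1$ be an integer, and put $d_k=v_k-v_{k+1}$. Then
$d_k>0$ and
\begin{align}\label{eq:step}
C_{k+1}-C_k=d_k(t_k-\theta).
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:v},
$d_k=2\rho^k(1-\rho)/[(1-\rho^k)(1-\rho^{k+1})]>0$, and so
$$
\frac{v_{k+1}}{d_k}
=\frac{1+\rho^{k+1}}{2\rho^k}\,\frac{1-\rho^k}{1-\rho}
=\frac{\rho^{-k}+\rho}{2}\sum_{i=0}^{k-1}\rho^i
=\sum_{j=1}^k\frac{\rho^{-j}+\rho^j}{2}
=k+t_k.
$$
Therefore $C_{k+1}-C_k=v_{k+1}-(k+\theta)d_k=d_k(t_k-\theta)$.
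\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\rho<1$ and $\theta\ge0$. An integer $k\ge1$ is optimal if and only if
$$
t_{k-1}\le\theta\le t_k.
$$
In particular, the equivalences~\eqref{eq:main} hold.
\end{theorem}
\begin{proof}
Suppose that $t_{k-1}\le\theta\le t_k$. Since the $t_j$ increase,
\eqref{eq:step} gives
$$
C_1\ge\cdots\ge C_k\le C_{k+1}\le C_{k+2}\le\cdots,
$$
so $k$ is optimal. If instead $\theta>t_k$, then $C_{k+1}<C_k$. If
$\theta<t_{k-1}$, then $k\ge2$ and $C_{k-1}<C_k$.

For $k=1$ the condition is $\theta\le t_1=(1-\rho)^2/(2\rho)$. This rearranges
to $\theta^2+2\theta\le(1+\theta-\rho)^2$. Because $1+\theta-\rho>0$, taking
square roots gives the last condition in~\eqref{eq:main}.
\end{proof}

That completes the proof of the main theorem. It did not need Owen's
Proposition~3, but that result also follows from the lemma, for the integers
$k\ge2$ at which he defines the critical cost.

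\begin{proposition}\label{prop:crit}
Let $0<\rho<1$. For each integer $k\ge2$ there is a critical cost
$\theta_*(k)>0$ such that $\eff(k)>1$ if and only if $\theta>\theta_*(k)$. It
is strictly increasing in $k$.
\end{proposition}
\begin{proof}
Summing~\eqref{eq:step} gives $C_k-C_1=\sum_{j=1}^{k-1}d_j(t_j-\theta)$, so the
critical cost is the weighted average
$$
\theta_*(k)=\frac{d_1t_1+\dots+d_{k-1}t_{k-1}}{d_1+\dots+d_{k-1}}.
$$
Passing to $k+1$ brings in, with positive weight, a value $t_k$ that exceeds
all of those already in the average.
\end{proof}

We turn to the size of the gain, which is the subject of Owen's Theorem~3. His
proof takes three derivatives in $\rho$, and an identity can replace them. The
bound $v_1\le kv_k$ that appears along the way is the AR(1) form of the
inequality of \citet[Theorem 3.3]{geyer92}.

\begin{theorem}\label{thm:bound}
For $\theta\ge0$ and an integer $k\ge1$, the efficiency $\eff(k)$ is a
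nondecreasing function of $\rho\in(0,1)$, and
$$
\eff(k)\le\frac{k(1+\theta)}{k+\theta}\le1+\theta.
$$
\end{theorem}
\begin{proof}
We have
$$
(1+\rho)\frac{1-\rho^k}{1-\rho}
=\sum_{j=0}^{k-1}(\rho^j+\rho^{k-j})
=\sum_{j=0}^{k-1}\bigl[1+\rho^k-(1-\rho^j)(1-\rho^{k-j})\bigr].
$$
Division by $1+\rho^k$ yields
$$
\frac{v_1}{v_k}=k-\sum_{j=0}^{k-1}\frac{(1-\rho^j)(1-\rho^{k-j})}{1+\rho^k}.
$$
In each subtracted term, the numerator is nonnegative and nonincreasing in
$\rho$, and the denominator is positive and increasing. So $v_1/v_k$ is
nondecreasing in $\rho$ and at most $k$. Both claims now follow
from~\eqref{eq:eff}.
\end{proof}

\section{Optimization}\label{sec:opt}

Let $\theta>0$ and $0<\rho<1$. The terms in~\eqref{eq:t} are unbounded, so
$t_k\to\infty$. By Theorem~\ref{thm:main}, the factor
$$
k_*=\min\{k\ge1: t_k\ge\theta\}
$$
is optimal. It is the only optimal factor unless $\theta=t_{k_*}$, in which
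case $k_*+1$ ties with it.

Table~\ref{tab:t} lists the thresholds for $\rho=1/2$, where
$t_k=2^k-k-1/2-2^{-k-1}$. For $\theta=0.1$, $1$, $10$, $100$ and $1000$ we read
off $k_*=1$, $2$, $4$, $7$ and $10$. These agree with the values that
\citet[Table 1]{owen} finds by numerical search.

\begin{table}[ht]\centering\small
\begin{tabular}{lrrrrrrrrrr}
\toprule
$k$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10\\
\midrule
$t_k$ & 0.25 & 1.38 & 4.44 & 11.47 & 26.48 & 57.49 & 120.50 & 247.50
& 502.50 & 1013.50\\
\bottomrule
\end{tabular}
\caption{\label{tab:t}
The largest cost at which $k$ is optimal when $\rho=1/2$, to two decimals.}
\end{table}

The trends in Owen's table can also be read from~\eqref{eq:t}. Its $j$'th term
is $(\rho^{-j/2}-\rho^{j/2})^2/2$, which decreases to $0$ as $\rho$ increases
to $1$. Hence $k_*$ is nondecreasing in $\rho$ as well as in $\theta$, and
$k_*\to\infty$ as $\rho\to1$.

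\section{Discussion}\label{sec:disc}

Under the AR(1) model, the partial sums $t_k$ cut the cost axis into
consecutive intervals, and thinning by $k$ is optimal on the $k$'th of them.
Owen's criterion describes the first interval.

There is a continuous counterpart. With $\rho=e^{-\lambda}$ we have
$C_k=(k+\theta)\coth(\lambda k/2)$, whose derivative in a real variable $k$ has
the sign of
$$
\frac{\sinh(\lambda k)}{\lambda}-k-\theta
=\int_0^k\bigl(\cosh(\lambda s)-1\bigr)\,\mathrm{d}s-\theta.
$$
We claim no novelty for this routine calculation. It belongs to the setting of
\citet[Section 9]{kp}, a section that we have seen only in part. One can
reach~\eqref{eq:main} from it by deducing that $C_k$ is unimodal and then
comparing $C_1$ with $C_2$ separately. Lemma~\ref{lem:step} shows that the
first step can be dropped. The comparison alone, carried out for general $k$,
produces the sum $t_k=\sum_{j=1}^k(\cosh(\lambda j)-1)$ in place of the
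integral, and it gives the integer optimum with no rounding.

We have not reproved the log concavity in Owen's Proposition~4. He uses it to
show that efficiency has a single peak in $k$, and for integer $k$ that is
contained in~\eqref{eq:step}. Our identities do depend on the exact AR(1) form.
For autocorrelations that only lie between two geometric sequences, see the
bounds in \citet[Section 4]{owen}.

\end{document}
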